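\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Observation}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\zo}{z_{opt}}
\newcommand{\eps}{\varepsilon}
\newcommand{\PNP}{\mathsf{P}=\mathsf{NP}}

\begin{document}
\title{The Restricted Container Relocation Problem:\\ Inapproximability and Sharp Additive Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the restricted Container Relocation Problem, $N$ containers stored in $C$ columns and $P$ tiers must leave in a given order, only containers above the next one to leave may be relocated, and the number of relocations is to be minimized. Borjian, Galle, Manshadi, Barnhart and Jaillet proved that if $N=C+k$ with $k\le C$, a simple heuristic is within $k(k+1)/2$ relocations of the optimum. We ask how far guarantees of this kind can be improved.

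Our main result is that, when $C$ and $P$ are part of the input, it is NP-hard for every fixed $0<\eps<1$ to distinguish bays that can be emptied with $N$ relocations from bays that need more than $N^{2-\eps}$. Unless $\PNP$, therefore, no polynomial-time algorithm achieves ratio $N^{1-\eps}$ or additive error $k^{2-\eps}$ on all bays. Both exponents are best possible. These hard bays have more tiers than columns. For bays with $C\ge P$ we rule out ratio $P^{1-\eps}$, which nearly matches the known guarantee of the leveling rule.

In the range $1\le k\le C$, with $C\ge P\ge3$, the earlier bound can be improved. We prove that the error of the heuristic is at most $k-1$, that this is attained whenever $C\ge P\ge k+2$, and that additive error $k^{1-\eps}$ is NP-hard to achieve.
\end{abstract}

\section{Introduction}

Terminals store containers in columns, and a crane can reach only the top of each column. When the container due to leave next, the \emph{target}, is covered, everything above it must first be relocated to other columns. The Container Relocation Problem (CRP) asks for the least number of relocations that empties a bay in a prescribed order. We study the \emph{restricted} CRP, in which only containers above the target may be relocated. This is the usual version in the literature \cite{SCRP}, and we omit the word ``restricted'' from now on. A bay has $N$ containers, $C$ columns and $P$ tiers.

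The CRP is NP-hard \cite{CSV}, yet simple rules come close to the optimum in experiments. Borjian et al.\ \cite{BGMBJ} gave one of the few worst-case guarantees. They considered bays with $C\ge P\ge3$ and measured their difficulty by the excess $k=N-C$. They showed that the heuristic H of \cite{CSV} is optimal for $k\le1$, is within $2$ relocations of the optimum for $k=2$, and is within $k(k+1)/2$ for $3\le k\le C$ \cite[Propositions 2.7--2.9]{BGMBJ}. The last bound in fact holds for every $k$ and every shape of bay (Observation~\ref{obs:upper}). This leaves two questions. Is the quadratic error real? Could a better algorithm avoid it?

In the range treated in \cite{BGMBJ}, we show that the true order is linear. The error of H is at most $k-1$, and an example attains this value for each $k\ge1$ (see Theorem~\ref{thm:H}). Unless $\PNP$, no polynomial-time algorithm reduces the error to $k^{1-\eps}$ (see Theorem~\ref{thm:sparse}).

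For general bays, an almost quadratic error is unavoidable. We prove that it is NP-hard to tell whether the optimum is at most $N$ or more than $N^{2-\eps}$ (see Theorem~\ref{thm:main}). This is our main result. Every feasible solution is within a factor $N$ of the optimum, so in the worst case no efficient algorithm improves on the guarantee of arbitrary moves by a factor $N^{\eps}$, unless $\PNP$. These hard bays have $P>C$. Under the assumption $C\ge P$, the same construction rules out ratio $P^{1-\eps}$ (see Corollary~\ref{cor:main}). Table~\ref{tab:results} collects the bounds. In all our hardness results, $P$ is part of the input.

\begin{table}[h]
\centering
\begin{tabular}{llll}
\toprule
Bays & Measure & Achievable & NP-hard (this paper)\\
\midrule
all & ratio & $N$ (any solution) & $N^{1-\eps}$\\
$C\ge P$ & ratio & $2P-1$ (leveling \cite{ZFJ}) & $P^{1-\eps}$\\
$k\ge1$ & additive error & $k(k+1)/2$ (H, following \cite{BGMBJ}) & $k^{2-\eps}$\\
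$C\ge P$, $1\le k\le C$ & additive error & $k-1$ (H, this paper) & $k^{1-\eps}$\\
\bottomrule
\end{tabular}
\caption{Polynomial-time guarantees for the restricted CRP and their limits.}
\label{tab:results}
\end{table}

\subsection{Literature Review}

Caserta et al.\ \cite{CSV} prove that the CRP is NP-hard by a reduction from mutual exclusion scheduling on permutation graphs, whose hardness is due to Jansen \cite{Jansen}. Our Theorem~\ref{thm:sparse} uses their idea on many copies of one instance. NP-hardness at fixed height is also known for the related problems of premarshalling \cite{BZ} and stack rearrangement \cite{Geft}. We are not aware of an earlier result that excludes even an approximation scheme for the CRP.

On the positive side, Kim and Hong \cite{KH} introduce the counting lower bound, which is refined by Zhu et al.\ \cite{Zhu} and Bacci et al.\ \cite{BMV}. Borjian et al.\ \cite{BGMBJ} combine such bounds with H in an $A^*$ search that has a budget of nodes and reports an optimality gap. Zehendner et al.\ \cite{ZFJ} prove that the leveling rule, which always chooses a lowest column, has ratio at most $2\lceil N/C\rceil-1\le 2P-1$. That rule does not look at the future retrieval order.

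The closest inapproximability result is that of K\"onig and L\"ubbecke \cite{KL}. They sort $n$ items with a complete network of at least four stacks and show that the number of stack-to-stack moves is NP-hard to approximate within $O(n^{1-\eps})$. In their problem the first placement of each item is free, so the optimum can be zero. In the CRP the first relocation of each blocking container is paid for. A large ratio then requires that the same containers be forced to move many times, and this calls for a different construction.

Our main reduction starts from circular-arc coloring, shown to be NP-complete by Garey et al.\ \cite{GJMP}. Cutting the circle to obtain a problem on intervals is a standard step \cite{GJMP,BHT}. So is the general plan of attaching a large penalty to a small hard instance; see, for example, Demaine et al.\ \cite{DHL}. What is new here is the bay that produces the penalty.

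Section~2 fixes the notation and treats bays with $k\le C$. Section~3 states the main result and describes the reduction. Section~4 lists open questions. Proofs are collected in the Appendix.

\section{The CRP with $C+k$ containers}

\subsection{Description of the problem}

A bay $B$ has $C\ge2$ columns, each holding at most $P$ containers. The containers are labeled $1,\dots,N$ in retrieval order, and we compare containers by their labels. The target is the smallest container present. If it is on top of its column, it is retrieved. Otherwise the top container of that column is relocated to the top of another column that is not full. We make the standard assumption
\begin{equation}\label{eq:feasible}
N\le (C-1)P+1,
\end{equation}
which ensures that such a column always exists. All the bays we construct satisfy \eqref{eq:feasible}. The minimum number of relocations is denoted by $\zo(B)$.

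A container is \emph{blocking} if a smaller one lies somewhere beneath it. The counting lower bound $S_0(B)$ is the number of blocking containers in $B$. A relocation is \emph{bad} if the container is blocking in its new column, and \emph{good} otherwise. The following facts are immediate from the rules.

\begin{fact}\label{obs:basic}
In every solution:
\begin{enumerate}[(i)]
\item a container that is not blocking is never relocated afterwards;
\item the number of relocations is $S_0(B)$ plus the number of bad moves;
\item a full column does not change until its smallest container becomes the target.
\end{enumerate}
\end{fact}

\paragraph{The heuristic H (\cite{CSV}).}
The \emph{minimum} of a column is its smallest label, or $N+1$ if it is empty. H considers the columns that are not full, other than that of the target. If a good move exists, it makes the good move to the column with the smallest minimum. Otherwise it chooses the column with the largest minimum. Its number of relocations is $z_H(B)$.

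We record two upper bounds for comparison. The second extends the bound of \cite{BGMBJ} to all $k$.

\begin{fact}\label{obs:upper}
Every solution makes at most $N\cdot S_0(B)\le N\cdot\zo(B)$ relocations. If $N=C+k$ with $k\ge0$, then $z_H(B)\le S_0(B)+k(k+1)/2$.
\end{fact}

\subsection{The exact error of heuristic H}

When H has to make a bad move, it postpones the next relocation of that container as long as it can. If $k\le C$, the delay nearly always lasts until no more bad moves can occur. This makes the error linear.

\begin{theorem}\label{thm:H}
Let $C\ge P\ge3$ and $1\le k\le C$. Every bay $B$ with $C+k$ containers satisfies
\[
z_H(B)\le S_0(B)+k\qquad\text{and}\qquad z_H(B)\le \zo(B)+k-1.
\]
Whenever $C\ge P\ge k+2$, some such bay satisfies $z_H(B)=\zo(B)+k-1$.
\end{theorem}

\paragraph{Example 1}
Let the first column contain, from bottom to top,
\[
1,\ C+1,\ C+2,\ \dots,\ C+k,\ C.
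\]
Let the second column be empty, and let the others hold the containers $2,\dots,C-1$, one each. H puts container $C$ in the empty column, and its next $k$ moves are all bad. Instead one can put $C$ on container $2$, move the $k$ large containers to the empty column, retrieve $1$, and move $C$ to the first column. This solution has just one bad move.

\subsection{The error of any efficient algorithm}

In the same range, no polynomial-time algorithm does much better than H unless $\PNP$.

\begin{theorem}\label{thm:sparse}
Fix $0<\eps<1$. For bays with $C\ge P\ge3$ and $C+k$ containers, where $1\le k\le C$, it is NP-hard to distinguish $\zo(B)=S_0(B)$ from $\zo(B)>S_0(B)+k^{1-\eps}$.
\end{theorem}

\section{Inapproximability of the CRP}

We now drop the restrictions $k\le C$ and $C\ge P$.

\begin{theorem}\label{thm:main}
Fix $0<\eps<1$. Given a bay $B$ satisfying \eqref{eq:feasible}, with $C$ and $P$ part of the input, it is NP-hard to distinguish between
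\[
\zo(B)\le\min\{N,\ (1+\eps)S_0(B)\}\qquad\text{and}\qquad \zo(B)>N^{2-\eps}.
\]
\end{theorem}

\begin{corollary}\label{cor:main}
Fix $0<\eps<1$. Unless $\PNP$, no polynomial-time algorithm returns a solution whose number of relocations is at most
\begin{enumerate}[(i)]
\item $N^{1-\eps}\,\zo(B)$ on every bay; or
\item $\zo(B)+k^{2-\eps}$ on every bay with $k=N-C\ge1$; or
\item $P^{1-\eps}\,\zo(B)$ on every bay with $C\ge P\ge3$.
\end{enumerate}
\end{corollary}

Theorem~\ref{thm:main} applies to the $A^*$ method of \cite{BGMBJ} with any polynomial node budget and any bounds computable in polynomial time. Unless $\PNP$, there are bays on which the counting bound is correct to within a factor $1+\eps$, and yet the best solution found has more than $N^{2-\eps}$ relocations.

The idea of the proof is as follows. Suppose that two columns take turns containing the target. Containers lying on them are thrown back and forth unless there is room elsewhere. We arrange the capacities so that there is just enough room, provided that a certain batch of containers does not settle low in two other columns. Most of that batch is forced into those columns, largest container first. It will never be relocated again unless one particular smaller container, a \emph{key}, has been put there beforehand. Thus the position of a single container decides between linear and almost quadratic cost. Delivering all the keys on time is an NP-hard problem, which we define first.

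\subsection{A tiling problem}

For integers $u\le v$, write $[u,v)=\{u,\dots,v-1\}$. An instance of \textsc{Tiling} consists of
\begin{itemize}
\item \emph{demands} $D_t=[r_t,t)$ for $t=1,\dots,T$, where $1\le r_t\le t$, so that a demand may be empty;
\item a multiset $\mathcal F$ of intervals $[u,v)$ with $1\le u<v\le T$.
\end{itemize}
The instance must be \emph{balanced}: each integer lies in as many members of $\mathcal F$ as demands. A \emph{tiling} assigns each member of $\mathcal F$ to an index $t$ so that, for every $t$, the members assigned to $t$ partition $D_t$.

\begin{lemma}\label{lem:tiling}
It is NP-hard to decide whether a tiling exists.
\end{lemma}

\subsection{Description of the bay}

Fix an instance of \textsc{Tiling}. Let $n=T+|\mathcal F|$, and let $m\ge12n$ be an odd integer. Set $P=10mT$ and
\begin{equation}\label{eq:cap}
c_0=5mT,\qquad c_{2t-1}=c_{2t-2}+\frac{3m+1}{2},\qquad c_{2t}=c_{2t-1}+m\qquad(1\le t\le T).
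\end{equation}
Then $5m\le c_i\le 8mT<P$ for all $i$. We now define a bay $B_m$.

\paragraph{The columns.}
To give a column \emph{capacity} $c$, we fill its lowest $P-c$ tiers with \emph{ballast}. Ballast has the largest labels in the bay, decreasing upwards in each column. It is never relocated, and it leaves last at no cost. We ignore it when describing the contents of a column, so an ``empty'' column holds only ballast. Table~\ref{tab:columns} lists the columns. All are initially full, except for pair $0$ and store $0$.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Columns & Capacity & Contents, from bottom to top\\
\midrule
pair $0$ (two columns) & $c_0$ each & empty\\
pair $i$, $1\le i\le 2T$ (two columns) & $c_i$ each & $m$ \emph{ticks}, then $c_i-m$ \emph{fillers}, in each\\
store $0$ & $m+1$ & empty\\
store $t$, $1\le t\le T$ & $m+1$ & \emph{gate} $g_t$, then \emph{probes} $x_{t,1},\dots,x_{t,m}$\\
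dock $t$, $1\le t\le T$ & $2$ & a \emph{closer}, then the \emph{key} $\kappa_t$\\
ferry $[u,v)$, one per member of $\mathcal F$ & $2$ & a \emph{closer}, then an \emph{opener}\\
\bottomrule
\end{tabular}
\caption{The initial configuration of $B_m$.}
\label{tab:columns}
\end{table}

\paragraph{The retrieval order.}
A \emph{round} of pair $i$ consists of two retrievals: the highest remaining tick of its first column, then that of its second column. The retrieval order begins with phases $1,\dots,T$. Phase $t$ has five steps, which retrieve:
\begin{enumerate}[(a)]
\item the ticks of pair $2t-1$, in $m$ rounds;
\item the openers of the ferries $[t,v)$, followed by the closers of the ferries $[u,t)$ and of the docks $t'$ with $r_{t'}=t$ (each of the two groups in any fixed order);
\item the gate $g_t$;
\item the key $\kappa_t$;
\item for $j=1,\dots,m$, the probe $x_{t,j}$ followed by round $j$ of pair $2t$.
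\end{enumerate}
A step or round includes the relocations needed to reach its containers. After phase $T$ come the fillers, and then the ballast. To order the fillers, list them by increasing pair index, first column before second, and from top to bottom in each column. Their labels decrease along this list.

Ticks, gates, openers and closers are not blocking, so they are never relocated. In particular, a ferry $[u,v)$ offers one slot from phase $u$ on, and any container in that slot is forced out in phase $v$.

\paragraph{The size of the bay.}
Initially there are $2c_0+m+1>P$ free slots, so \eqref{eq:feasible} holds. Moreover,
\begin{equation}\label{eq:size}
C=n+5T+3\le 9n,\qquad m\le P\le10mn,\qquad m\le N\le 90mn^2 .
\end{equation}

\subsection{The gap}

Given a tiling, each key travels from its dock through the ferries assigned to it, and reaches pair $2t-1$ just before the probes of phase $t$. The resulting solution is cheap.

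\begin{prop}\label{prop:yes}
If a tiling exists, then $\zo(B_m)\le S_0(B_m)+3mT\le\min\{N,\ (1+1/T)S_0(B_m)\}$.
\end{prop}

For the converse, step (a) forces a cheap solution to fill nearly every slot outside pair $2t-1$. Hence at least half of the probes enter that pair in step (c). Step (e) then imposes a quadratic cost if the key was not there to dislodge them.

\begin{lemma}\label{lem:key}
Consider a solution of $B_m$ with fewer than $m^2/4$ relocations. For every $t$, the key $\kappa_t$ is in pair $2t-1$ at the start of step (c) of phase $t$.
\end{lemma}

Until then the key has to remain blocking, since otherwise it could not move again. Once it has left its dock, only a ferry can keep it blocking from one phase to the next.

\begin{prop}\label{prop:no}
If $\zo(B_m)<m^2/4$, then a tiling exists.
\end{prop}

Theorem~\ref{thm:main} follows by taking $m$ to be a large power of $n$.

\section{Conclusion}

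Assuming $\mathsf P\ne\mathsf{NP}$, we have determined the exponent of the best polynomial-time guarantee for the restricted CRP in each setting of Table~\ref{tab:results}. The additive bound of \cite{BGMBJ} drops to $k-1$ in the range for which it was stated, while its exponent $2$ cannot be lowered on general bays. For bays with $C\ge P$, knowing the whole retrieval order does not let an efficient algorithm improve the $O(P)$ ratio of leveling by any fixed power of $P$.

The main reduction uses the restriction on moves, a finite height limit, and a growing number of both tiers and columns. It gives no such lower bound for the unrestricted CRP, for unlimited height, or for fixed $P$ or fixed $C$. It would also be interesting to find the best additive error when $C=k^{\gamma}$ for a fixed $0<\gamma<1$, which lies between Theorems~\ref{thm:sparse} and~\ref{thm:main}.

\begin{thebibliography}{99}

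\bibitem{BMV} T.~Bacci, S.~Mattia and P.~Ventura. The bounded beam search algorithm for the block relocation problem. \emph{Computers \& Operations Research} 103:252--264, 2019.

\bibitem{BHT} M.~Bir\'o, M.~Hujter and Zs.~Tuza. Precoloring extension. I. Interval graphs. \emph{Discrete Mathematics} 100:267--279, 1992.

\bibitem{BGMBJ} S.~Borjian, V.~Galle, V.~H. Manshadi, C.~Barnhart and P.~Jaillet. Container relocation problem: approximation, asymptotic, and incomplete information. arXiv:1505.04229, 2015.

\bibitem{BZ} M.~van Brink and R.~van der Zwaan. A branch and price procedure for the container premarshalling problem. arXiv:1406.7107, 2014.

\bibitem{CSV} M.~Caserta, S.~Schwarze and S.~Vo\ss. A mathematical formulation and complexity considerations for the blocks relocation problem. \emph{European Journal of Operational Research} 219:96--104, 2012.

\bibitem{DHL} E.~D. Demaine, S.~Hohenberger and D.~Liben-Nowell. Tetris is hard, even to approximate. arXiv:cs/0210020, 2002.

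\bibitem{SCRP} V.~Galle, S.~Borjian Boroujeni, V.~H. Manshadi, C.~Barnhart and P.~Jaillet. The stochastic container relocation problem. arXiv:1703.04769, 2017.

\bibitem{GJMP} M.~R. Garey, D.~S. Johnson, G.~L. Miller and C.~H. Papadimitriou. The complexity of coloring circular arcs and chords. \emph{SIAM Journal on Algebraic and Discrete Methods} 1:216--227, 1980.

\bibitem{Geft} T.~Geft. Hardness of multi-agent path finding on trees: a unified approach. arXiv:2606.06686, 2026.

\bibitem{Jansen} K.~Jansen. The mutual exclusion scheduling problem for permutation and comparability graphs. \emph{Information and Computation} 180:71--81, 2003.

\bibitem{KH} K.~H. Kim and G.-P. Hong. A heuristic rule for relocating blocks. \emph{Computers \& Operations Research} 33:940--954, 2006.

\bibitem{KL} F.~G. K\"onig and M.~E. L\"ubbecke. Sorting with complete networks of stacks. In \emph{Proceedings of ISAAC}, 2008.

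\bibitem{ZFJ} E.~Zehendner, D.~Feillet and P.~Jaillet. An algorithm with performance guarantee for the online container relocation problem. \emph{European Journal of Operational Research} 259:48--62, 2017.

\bibitem{Zhu} W.~Zhu, H.~Qin, A.~Lim and H.~Zhang. Iterative deepening $A^*$ algorithms for the container relocation problem. \emph{IEEE Transactions on Automation Science and Engineering} 9:710--722, 2012.

\end{thebibliography}

\section*{Appendix}

\begin{proof}[\textbf{Proof of Observation \ref{obs:upper}}]
Only initially blocking containers are ever relocated, and each is relocated at most once per target. This gives the first bound.

Call a container \emph{raised} if it is not in the lowest tier. When H makes a bad move, no column is empty. If the target is $t$, the bay holds $C+k-t+1$ containers. Therefore
\begin{equation}\label{eq:raised}
\text{just after a bad move of H with target $t$, exactly $k-t+1$ containers are raised.}
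\end{equation}
These include every container that has made a bad move with target $t$. So there are at most $k-t+1$ such moves if $t\le k$, and none if $t>k$. Summing over $t$ and using Observation~\ref{obs:basic}(ii) gives the second bound.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:H}}]
Let $b$ be the number of bad moves of H. We show that $b\le k$, and that if $b=k$ then every solution makes a bad move. Both inequalities then follow from Observation~\ref{obs:basic}(ii), and Example~1 gives the case of equality.

Assume $b>0$, and let $t\le k$ be the target at the last bad move. Call a bad move \emph{stale} if the same container is relocated again, at or before the last bad move. Let $a$ be the number of stale moves. A blocking container cannot be retrieved before it is relocated. Hence the bad moves that are not stale belong to distinct containers that are raised just after the last bad move. By \eqref{eq:raised},
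\begin{equation}\label{eq:stale}
b\le k-t+1+a .
\end{equation}

\emph{Case 1: $a=0$.} Then $b\le k$. Suppose $b=k$. Then $t=1$, and every container raised after the last bad move has made a bad move. So each column other than that of container $1$ initially held at most one container, and every good move up to that point went to an empty column.

Let $y_1,\dots,y_j$ be the containers moved before the first bad move, and let $y_{j+1}$ be the container of that move. Exactly $j$ columns were initially empty. During these $j+1$ moves no possible destination is full. H prefers a good nonempty column to an empty one, so each $y_i$ is larger than all the containers in the other columns when it is moved. Thus $y_1<\dots<y_{j+1}$, and all of them exceed the initial contents of the other columns. Every solution begins by moving $y_1,\dots,y_{j+1}$ in this order. For all these moves to be good, $j+1$ empty columns would be needed. Hence one is bad.

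\emph{Case 2: $a>0$.} Consider any stale move, made with target $t_0$. Its container is relocated again while the target is at most $t$, so the column chosen had minimum at most $t$. By the rule of H, every column whose minimum exceeded $t$ was full at that moment. The $C$ columns were nonempty, with distinct minima at least $t_0$, so at least $C-(t-t_0+1)$ of them had minimum exceeding $t$. By Observation~\ref{obs:basic}(iii), these are unchanged at the last bad move. Each has $P-1\ge2$ raised containers, and the container of the last bad move is raised in another column. By \eqref{eq:raised},
\[
k-t\ \ge\ 2(C-t)+2(t_0-1).
\]
Since $t\le k\le C$, this forces $t=k=C$ and $t_0=1$. So all stale moves have target $1$, and $a\le P-1\le k-1$. Now \eqref{eq:stale} gives $b\le1+a\le k$. If $b=k$, then $a=P-1$, so every relocation with target $1$ is bad, including the first. H makes a bad move only when no good move exists. Hence every solution starts with a bad move.
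\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:sparse}}]
Jansen \cite{Jansen} proves that it is NP-complete to decide, given $q$, whether a permutation graph can be partitioned into at most $q$ independent sets of size at most $6$. Equivalently, it is NP-complete to decide whether a sequence $\pi$ of distinct numbers can be partitioned into at most $q$ decreasing subsequences of length at most $6$. We may assume that the length of $\pi$ is between $q$ and $6q$. Appending a decreasing run of new smallest terms, we may then assume that it is exactly $\ell=6q$. This does not change the answer.

Let $W=\lceil \ell^{2/\eps}\rceil+1$, $P=\ell+2$ and $k=W(\ell+1)+qW(\ell-5)$. Then $k\le W\ell^2$, so $k^{1-\eps}<W$. In increasing order, the labels are: the numbers $1,\dots,W$; a set of \emph{stoppers}; the terms of $W$ copies of $\pi$, with copy $w$ entirely smaller than copy $w+1$; and a set of large containers. The bay has three kinds of columns:
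\begin{itemize}
\item for each $w\le W$, a full column holding, from the bottom, a stopper, container $w$, and copy $w$ with its first term on top;
\item $qW$ \emph{receivers}, each holding $P-6$ large containers, decreasing upwards;
\item $k$ columns holding one stopper each.
\end{itemize}
Then $N-C=k$, $C=W+qW+k\ge\max\{k,P\}$, and $S_0=W\ell$. Condition \eqref{eq:feasible} holds since $N\le2C$. During the first $W$ retrievals, each term of each copy is relocated exactly once and nothing else moves. Such a move can be good only if it goes to a receiver, because every other column contains a stopper.

If $\pi$ has the required partition, give each copy $q$ receivers of its own, one per subsequence. All moves are good, so $\zo=S_0$.

Suppose that it does not, and take any solution. Among the moves just described, let $b_w$ be the number of bad moves of copy $w$, and let $q_w$ be the number of receivers used by its good moves. A receiver holding a term of one copy admits no good move of a later copy. Hence $\sum_w q_w\le qW$. The good moves into one receiver form a decreasing sequence of length at most $6$. So $b_w\ge6(q-q_w)$ if $q_w<q$, and $b_w\ge1$ if $q_w=q$. In all cases $b_w\ge q+1-q_w$. Summing gives $\sum_w b_w\ge W$, and thus $\zo\ge S_0+W>S_0+k^{1-\eps}$.
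\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:tiling}}]
Given arcs of a circle and an integer $q$, it is NP-complete to decide whether the arcs can be colored with $q$ colors so that intersecting arcs get different colors \cite{GJMP}. We may assume that $q$ is at most the number of arcs, that all endpoints are distinct, and that no point lies in more than $q$ arcs.

Choose a point $o$ that is not an endpoint. Add short nested arcs around $o$, with distinct endpoints and containing no old endpoint, until $o$ lies in exactly $q$ arcs. The new arcs meet only arcs through $o$, so $q$-colorability is unchanged.

Number the endpoints $1,\dots,T$ clockwise from $o$. For $1\le s<T$, let \emph{segment} $s$ be the part of the circle between endpoints $s$ and $s+1$, and let segment $0$ be the part containing $o$. Regard each arc as a set of segments. Two arcs intersect exactly when they share a segment. Add sets consisting of a single segment until every segment lies in exactly $q$ sets. Again $q$-colorability is unchanged.

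Let $\mathcal F$ consist of the sets that avoid segment $0$. Each of the $q$ remaining sets is the complement of an interval $[r,t)$, and the values of $t$ are distinct. Put $r_t=r$ for these values and $r_t=t$ for all others. Every segment lies in exactly $q$ sets, so the instance is balanced.

In a $q$-coloring, the sets containing segment $0$ have distinct colors, and each color occurs exactly once on each segment. Hence the members of $\mathcal F$ that share a color with the complement of $D_t$ partition $D_t$. Conversely, a tiling defines a $q$-coloring in the same way.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:yes}}]
We describe a solution with the following invariant, which holds for $s=0$. At the end of phase $s$, pair $2s$ and store $s$ are empty, and each key $\kappa_{t'}$ with $s\in D_{t'}$ is in the ferry assigned to $t'$ that contains $s$. Phase $t$ is carried out as follows.
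\begin{enumerate}[(a)]
\item By \eqref{eq:cap}, pair $2t-1$ has $2(c_{2t-1}-m)=2c_{2t-2}+m+1$ fillers. In the first round, move them to pair $2t-2$ and store $t-1$, which they fill exactly. The other rounds need no relocation, and pair $2t-1$ becomes empty.

\item The openers are retrieved without relocation. Each closer of this step is covered by a key $\kappa_{t'}$ with $t'\ge t$. If $t'>t$, one of the intervals assigned to $t'$ begins at $t$. Move the key to that ferry, whose opener has just left. If $t'=t$, move the key to the first column of pair $2t-1$. This last move does occur, because either $r_t=t$ or some interval $[u,t)$ is assigned to $t$.

\item Move the probes onto $\kappa_t$, so that $x_{t,1}$ is on top, and retrieve $g_t$. Store $t$ is now empty.

\item Move the probes to the second column of pair $2t-1$, so that $x_{t,1}$ is at the bottom, and retrieve $\kappa_t$.

\item Move $x_{t,m},\dots,x_{t,2}$ to store $t$, where none is blocking, and retrieve $x_{t,1}$. Pair $2t-1$ is empty again. In the first round, move the $2(c_{2t}-m)=2c_{2t-1}$ fillers of pair $2t$ into it. The rest of the step needs no relocation.
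\end{enumerate}
The invariant now holds for $s=t$.

The fillers are moved in decreasing order, each onto ballast or an earlier filler. So each is moved once, and no relocation is needed after phase $T$. Each probe is moved at most three times, and the keys make $n$ moves in all. Since all fillers and probes are initially blocking,
\[
\zo(B_m)\le S_0(B_m)+2mT+n\le S_0(B_m)+3mT .
\]
The $4mT$ ticks are not blocking, so the right side is at most $N$. Each of the pairs $1,\dots,2T$ has at least $2c_0$ fillers, so $S_0(B_m)\ge20mT^2$ and $3mT\le S_0(B_m)/T$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:key}}]
The \emph{cargo} of a pair is the number of its containers other than ticks and ballast. These containers lie above the remaining ticks, and a round retrieves the highest tick of both columns and nothing else. Therefore
\begin{equation}\label{eq:round}
\text{a round costs at least the cargo of its pair at the start of the round.}
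\end{equation}

We also need to count free slots. At any moment, let $e$ be the number of openers, closers and keys retrieved so far. Then $e\le2n\le m/6$. Apart from these, each phase retrieves $5m+1$ containers, of which $2m$ leave in step (a). Fix $t$. By \eqref{eq:cap}, the number of free slots in the bay at the start of step (c) of phase $t$ is
\begin{equation}\label{eq:free}
(2c_0+m+1)+(t-1)(5m+1)+2m+e\ =\ 2c_{2t-1}+e .
\end{equation}

\emph{Step 1: at least $m/2$ probes enter pair $2t-1$.}
In step (a), every relocation starts in pair $2t-1$, so the cargo of this pair never increases. By \eqref{eq:round}, each of the $m$ rounds costs at least the cargo at the end of the step. That cargo is therefore less than $m/4$.

In step (b), an opener needs no relocation, by Observation~\ref{obs:basic}(iii), and a closer needs at most one. So there are at most $n$ relocations, and the cargo $\lambda$ of pair $2t-1$ at the start of step (c) satisfies
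\[
\lambda\le m/4+n\le m/3 .
\]
This pair has no ticks left, so it has $2c_{2t-1}-\lambda$ free slots. By \eqref{eq:free}, the rest of the bay has $e+\lambda\le m/2$ free slots.

By Observation~\ref{obs:basic}(iii), store $t$ is still in its initial state. Step (c) therefore relocates $x_{t,m},\dots,x_{t,1}$, in this order, and nothing else. Let $J$ be the set of indices $j$ such that $x_{t,j}$ goes to pair $2t-1$. Then $|J|\ge m/2$.

\emph{Step 2: without the key, these probes stay where they land.}
Suppose that $\kappa_t$ is not in pair $2t-1$ at the start of step (c), and let $j\in J$. When $x_{t,j}$ is moved, the smaller containers in the bay are $g_t$, $\kappa_t$, the probes still in store $t$, and some ticks of pair $2t$. None of them is in pair $2t-1$, so the move is good. By Observation~\ref{obs:basic}(i), $x_{t,j}$ stays in place until it is retrieved.

At most $\lambda+m-1<2m$ containers other than ballast lie beneath it. So, just after its retrieval, its column has at least
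\begin{equation}\label{eq:hole}
c_{2t-1}-2m\ \ge\ 3m
\end{equation}
free slots.

\emph{Step 3: each of them causes $m$ relocations.}
Consider the moment just after $x_{t,j}$ is retrieved, which is the start of round $j$ of pair $2t$. Since the start of step (c), the bay has lost the gate, the key, $j$ probes and $2(j-1)$ ticks. With the current value of $e$, which counts the key, the number of free slots in the bay is
\[
2c_{2t-1}+e+1+j+2(j-1).
\]
Let $\mu$ be the cargo of pair $2t$. This pair has total capacity $2c_{2t-1}+2m$ and still holds $2(m-j+1)$ ticks, so its number of free slots is
\[
2c_{2t-1}+2(j-1)-\mu .
\]
Hence there are $\mu+e+1+j\le\mu+2m$ free slots outside pair $2t$. By \eqref{eq:hole}, $\mu\ge m$.

By \eqref{eq:round}, round $j$ of pair $2t$ costs at least $m$ relocations for every $j\in J$. The total is at least $m^2/2$, a contradiction.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:no}}]
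Take a solution with fewer than $m^2/4$ relocations. Fix $1\le s<T$ and consider the bay at the end of phase $s$. By Observation~\ref{obs:basic}(iii), the following columns are still in their initial state: the pairs $i>2s$, the stores $t>s$, the ferries $[u,v)$ with $u>s$, and the docks $t$ with $r_t>s$. Call them \emph{untouched}. They hold all remaining ticks, gates, probes and openers. They also hold all remaining closers, except those of the ferries whose intervals contain $s$.

The keys still in the bay are the $\kappa_t$ with $t>s$. Such a key is not in pair $2t-1$, which is untouched. By Lemma~\ref{lem:key} it is there later, so it is relocated later. By Observation~\ref{obs:basic}(i), \emph{every key in the bay is blocking}.

Now let $s\in D_t$, that is, $r_t\le s<t$. Then $\kappa_t$ is in the bay and is not in an untouched column. Let $y$ be the smallest container in its column. Since $\kappa_t$ is blocking, $y<\kappa_t$, so $y$ is neither a filler nor ballast. Since $y$ is not blocking, it is not a key. Since its column is not untouched, the only remaining possibility is that $y$ is the closer of a ferry whose interval contains $s$.

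A ferry has room for one container above its closer. As the instance is balanced, we obtain the following for every $s$.
\begin{quote}
$(*)$ At the end of phase $s$, the keys $\kappa_t$ with $s\in D_t$ occupy exactly the ferries whose intervals contain $s$, one key per ferry.
\end{quote}

Assign the interval $[u,v)$ to $t$ if its ferry holds $\kappa_t$ at the end of phase $u$. That key is blocking, so it stays there until the closer becomes the target in phase $v$. It therefore occupies the ferry at the end of every phase $s\in[u,v)$, and $(*)$ gives $[u,v)\subseteq D_t$. Conversely, let $s\in D_t$. By $(*)$, exactly one interval assigned to $t$ contains $s$, namely that of the ferry holding $\kappa_t$ at the end of phase $s$. So the assignment is a tiling.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}}]
Take an instance of \textsc{Tiling}. By appending empty demands, we may assume $T\ge1/\eps$. Let $m$ be the smallest odd integer with
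\begin{equation}\label{eq:m}
m\ \ge\ (40000\,n^4)^{\lceil 1/\eps\rceil}.
\end{equation}
Then $m\ge12n$, and by \eqref{eq:size} the bay $B_m$ can be written down in polynomial time.

If a tiling exists, Proposition~\ref{prop:yes} gives $\zo(B_m)\le\min\{N,(1+\eps)S_0(B_m)\}$. Otherwise, Proposition~\ref{prop:no} and \eqref{eq:size} give
\[
\zo(B_m)\ \ge\ \frac{m^2}{4}\ \ge\ \frac{N^2}{32400\,n^4}\ >\ N^{2-\eps},
\]
because $N^\eps\ge m^\eps\ge40000\,n^4$. The theorem now follows from Lemma~\ref{lem:tiling}.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:main}}]
(i) When $\zo\le N$, such an algorithm makes at most $N^{2-\eps}$ relocations. It therefore distinguishes the two cases of Theorem~\ref{thm:main}.

(ii) Use the bays constructed for Theorem~\ref{thm:main} with $\eps/2$ in place of $\eps$. They have $1\le k\le N$ and $N^{\eps/2}\ge2$. When $\zo\le N$, such an algorithm makes at most $N+N^{2-\eps}\le N^{2-\eps/2}$ relocations. Again it distinguishes the two cases.

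(iii) Take $B_m$ with $m$ as in \eqref{eq:m}, and add $P$ columns filled entirely with ballast. This changes neither $\zo$ nor the number of free slots, and now $C\ge P$. The optimum is at most $90mn^2$ if a tiling exists, and at least $m^2/4$ otherwise. By \eqref{eq:size}, the ratio of these two values is
\[
\frac{m}{360\,n^2}\ \ge\ \frac{P}{3600\,n^3}\ >\ P^{1-\eps},
\]
because $P^\eps\ge m^\eps\ge40000\,n^4$. An algorithm with ratio $P^{1-\eps}$ would therefore decide \textsc{Tiling}.
\end{proof}

\end{document}
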